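\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SR}{\mathbb{S}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof that Douglas--Rachford operators\\
are generically not proximal mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Douglas--Rachford operator of two convex functions is built from
their proximal mappings, yet it need not be one itself. Bauschke, Schaad
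and Wang proved that, for maximally monotone symmetric linear relations,
it is a proximal mapping only on a closed nowhere dense set of pairs.

We give a proof of this theorem that needs no perturbation: an open set
of symmetric matrices spans all symmetric matrices, and the matrix
product is bilinear. The same reasoning applies to arbitrary
subdifferential operators. A separate estimate shows that in the linear
case the exceptional set is porous.
\end{abstract}

\section{Introduction}

Our setting is
\begin{equation}
X=\RR^n,
\end{equation}
with its usual inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$.
A maximally monotone operator $A\colon X\rightrightarrows X$ has a
\emph{resolvent} $J_A=(\Id+A)^{-1}$ and a \emph{reflected resolvent}
$R_A=2J_A-\Id$, both of which map $X$ to $X$. When $A=\partial f$ for a
proper lower semicontinuous convex function $f$, the point $J_Ax$ is the
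minimizer of $f+\tfrac12\|\cdot-x\|^2$, and $J_A$ is called a
\emph{proximal mapping} \cite{Moreau}. To find a zero of $A+B$, the
Douglas--Rachford algorithm of Lions and Mercier \cite{LM} iterates
\begin{equation}
\label{e:T}
T_{A,B}=\tfrac12(\Id+R_BR_A).
\end{equation}
This operator is again a resolvent. Eckstein \cite{Eck} observed that it
need not be a proximal mapping even if $J_A$ and $J_B$ are, and Schaad
\cite{Schaad} gave an example with two lines in the plane.

Bauschke, Schaad and Wang \cite[Theorem~3.1]{BSW} then proved that this
failure is generic for symmetric linear relations. They reduce the
question to whether the matrices $R_A$ and $R_B$ commute. Next, they join
a given commuting pair to a noncommuting one by a segment, count the
roots of a quadratic entry of the commutator along it, and convert the
segment into a path of linear relations. They ask whether the theorem
holds for all subdifferential operators, and whether the exceptional set
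is porous \cite[Remark~3.3]{BSW}. The loss of symmetry under composition
is also discussed by Combettes \cite[Example~3.5]{Comb}. Xue
\cite[Theorem~3.1(ii)]{Xue} approaches the first question through cyclic
monotonicity and states that the Douglas--Rachford operator is not
proximal unless the space is $\RR$. That statement involves no topology
and cannot apply to every pair (note that $T_{0,0}=\Id$), so it does not
yield nowhere density.

\emph{Our aim is to derive the theorem of Bauschke, Schaad and Wang from
one observation: if $T_{A,B}$ were proximal on a nonempty open set of
pairs, then every product of two symmetric matrices would be symmetric.}

The passage to matrices is taken from \cite{BSW}, and we reprove it, with
diagonalization in place of the Baillon--Haddad theorem. The segment, the
root count and the path of relations are all replaced by the familiar
fact that a bilinear map is determined by its values on spanning sets.
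Since no polynomial is involved, the argument also works for nonlinear
operators.

Section~\ref{s:aux} translates the problem into matrices, and
Section~\ref{s:main} proves the theorem. Section~\ref{s:ext}, which is
not needed for that proof, answers the two questions above. For
background we refer to \cite{BC}, \cite{Rock70} and \cite{RW}.

\section{Auxiliary results}
\label{s:aux}

\subsection{Matrices}

Let $\SR^n$ be the space of symmetric $n\times n$ matrices with the
operator norm, and let
\begin{equation}
K=\menge{R\in\SR^n}{\|R\|\leq 1}
\end{equation}
be its closed unit ball. If $n\geq2$, then $\SR^n$ is not closed under
multiplication, because the first two unit vectors satisfy
\begin{equation}
\label{e:prod}
(e_1e_2\tran+e_2e_1\tran)(e_1e_1\tran)=e_2e_1\tran\notin\SR^n.
\end{equation}

\subsection{Proximal mappings}

Write $\mS$ for the set of subdifferential operators of proper lower
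semicontinuous convex functions on $X$, and put
$\mR=\menge{R_A}{A\in\mS}$. By \eqref{e:T},
\begin{equation}
\label{e:crit}
T_{A,B}\text{ is a proximal mapping}
\quad\Leftrightarrow\quad R_BR_A\in\mR.
\end{equation}
We use two textbook facts: reflected resolvents are nonexpansive
\cite[Corollary~23.10]{BC}, and proximal mappings are gradients of
differentiable functions \cite[Theorem~31.5]{Rock70}. Thus every member
of $\mR$ is a nonexpansive gradient. The next lemma is a form of
\cite[Corollary~2.5]{BSW}.

\begin{lemma}
\label{l:K}
The linear members of $\mR$ are exactly the matrices in $K$.
\end{lemma}

\begin{proof}
A linear gradient is a Hessian, hence symmetric. So the linear members of
$\mR$ lie in $K$. Conversely, let $R\in K$. In suitable orthonormal
coordinates, $\tfrac12(\Id+R)=\operatorname{diag}(\tau_1,\dots,\tau_n)$
with $\tau_i\in[0,1]$. On $\RR$, multiplication by $\tau_i$ is the
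proximal mapping of $f_i$, where
$f_i(\xi)=\tfrac12(\tau_i^{-1}-1)\xi^2$ if $\tau_i>0$, and $f_i$ is the
indicator function of $\{0\}$ if $\tau_i=0$. Hence $\tfrac12(\Id+R)$ is
the proximal mapping of $x\mapsto\sum_i f_i(x_i)$.
\end{proof}

\subsection{Convergence}

Write $\mL$ for the set of maximally monotone operators whose graphs are
linear subspaces of $X\times X$. As in \cite{BSW}, we give $\mL$ the
metric $\|J_{A_1}-J_{A_2}\|=\tfrac12\|R_{A_1}-R_{A_2}\|$, which describes
graphical convergence, and we give $\mL\times\mL$ the sum metric.

The linear bijection $(x,x^*)\mapsto(x+x^*,x-x^*)$ carries the graph of
$A$ onto the graph of $R_A$. So $R_A$ determines $A$, and $R_A$ is linear
exactly when $A\in\mL$. By Lemma~\ref{l:K},
\begin{equation}
\label{e:homeo}
\mL\cap\mS\to K\colon A\mapsto R_A
\quad\text{is a bijection that doubles distances.}
\end{equation}

\section{Main result}
\label{s:main}

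\begin{theorem}[Bauschke--Schaad--Wang]
\label{t:main}
If $n\geq2$, then
\begin{equation}
D=\menge{(A,B)\in(\mL\cap\mS)^2}{T_{A,B}\text{\rm\ is a proximal mapping}}
\end{equation}
is closed and nowhere dense in $(\mL\cap\mS)^2$.
\end{theorem}

\begin{proof}
By \eqref{e:crit} and Lemma~\ref{l:K}, the homeomorphism \eqref{e:homeo}
identifies $D$ with
\begin{equation}
\label{e:E}
E=\menge{(R,S)\in K^2}{SR\in K}.
\end{equation}
This set is closed because multiplication is continuous. Suppose that it
has an interior point relative to $K^2$. The open unit ball is dense in
$K$, so $E$ contains a product $U\times V$ of nonempty open subsets of
$\SR^n$. Both $U$ and $V$ span $\SR^n$. Hence every product of two
symmetric matrices is a linear combination of matrices $SR$ with
$(R,S)\in U\times V$, and is therefore symmetric. This contradicts
\eqref{e:prod}.
\end{proof}

\begin{remark}
The hypothesis $n\geq2$ enters only through \eqref{e:prod}. For $n=1$ we
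have $K=[-1,1]$ and $E=K^2$, in agreement with \cite[Remark~3.2]{BSW}.
\end{remark}

\section{Extensions}
\label{s:ext}

\subsection{Subdifferential operators}

We give $\mS$ the metrizable topology of graphical convergence. In it,
$A_k\to A$ if and only if $J_{A_k}\to J_A$ pointwise
\cite[Theorem~12.32]{RW}. Thus $A\mapsto R_A$ identifies $\mS$ with $\mR$
under pointwise convergence.

We need one more classical fact: a mapping $T\colon X\to X$ is proximal
if and only if it is nonexpansive and cyclically monotone (combine
\cite[Corollaire~10.c]{Moreau} and \cite[Theorem~24.8]{Rock70}). Both
properties pass to convex combinations and to pointwise limits. Hence
$\mR$ is convex and closed under pointwise limits.

\begin{theorem}
\label{t:sub}
If $n\geq2$, then the pairs $(A,B)\in\mS^2$ for which $T_{A,B}$ is a
proximal mapping form a closed nowhere dense subset of $\mS^2$.
\end{theorem}

\begin{proof}
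By \eqref{e:crit}, this subset corresponds to
$F=\menge{(R,S)\in\mR^2}{S\circ R\in\mR}$. If $(R_k,S_k)\to(R,S)$ in
$\mR^2$, then for every $x\in X$,
\begin{equation}
\|S_kR_kx-SRx\|\leq\|R_kx-Rx\|+\|S_kRx-SRx\|\to0.
\end{equation}
So $F$ is closed. Suppose that $F$ contains a product $U\times V$ of
nonempty open subsets of $\mR$. Given $R_0\in U$ and $R\in K$, we have
$(1-\lambda)R_0+\lambda R\in U$ for small $\lambda>0$, so $R$ lies in the
linear span of $U$. Thus the span of $U$ contains $\SR^n$, and so does
the span of $V$.

Let $\mG$ be the vector space of gradients of differentiable functions on
$X$. For $R\in U$, the map $S\mapsto S\circ R$ is linear and sends $V$
into $\mG$, so it sends $\SR^n$ into $\mG$. Now fix $S\in\SR^n$. The map
$R\mapsto S\circ R$ is linear because $S$ is, and we have just seen that
it sends $U$ into $\mG$. So it too sends $\SR^n$ into $\mG$. Every
product of two symmetric matrices is therefore a gradient, hence
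symmetric. This contradicts \eqref{e:prod}.
\end{proof}

\subsection{Porosity}

A subset of a complete metric space is \emph{porous} (see \cite{RZ}) if
there are $\alpha\in\left]0,1\right[$ and $r_0>0$ such that every closed
ball of radius $r\in\left]0,r_0\right]$ contains a closed ball of radius
$\alpha r$ that misses the subset.

\begin{theorem}
If $n\geq2$, then $D$ is porous in $(\mL\cap\mS)^2$, with $\alpha=1/9$
and $r_0=1$.
\end{theorem}

\begin{proof}
We work in $K^2$ with the sum metric. The commutator $[R,S]=RS-SR$
vanishes on the set $E$ of \eqref{e:E}. For $R\in\SR^n$, let
$\sigma(R)=\min_{c\in\RR}\|R-c\,\Id\|$. This seminorm is half the
difference between the largest and smallest eigenvalues of $R$, and
$\|[R,H]\|\leq2\sigma(R)\|H\|$ for every matrix $H$.

Let $(R_0,S_0)\in K^2$ and $t\in\left]0,1\right]$. By symmetry, assume
that $\sigma(S_0)\leq\sigma(R_0)$. Take orthonormal eigenvectors $u$ and
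$v$ of $R_0$ for its largest and smallest eigenvalues, with the sign of
$v$ chosen so that $\scal{u}{S_0v}\geq0$. Set
\begin{equation}
R=(1-t)R_0+t(uu\tran-vv\tran),\qquad
S=(1-t)S_0+t(uv\tran+vu\tran).
\end{equation}
Then $(R,S)\in K^2$ is within distance $4t$ of $(R_0,S_0)$. The vectors
$u$ and $v$ are eigenvectors of $R$ for its largest and smallest
eigenvalues, and
\begin{equation}
s:=\sigma(R)=(1-t)\sigma(R_0)+t\geq\max\{t,\sigma(S)\}.
\end{equation}
Hence $\|[R,S]\|\geq\scal{u}{[R,S]v}=2s\scal{u}{Sv}\geq2st$. If
$\|G\|+\|H\|\leq t/2$, then
\begin{equation}
\begin{split}
\|[R+G,S+H]\|&\geq2st-2s\big(\|G\|+\|H\|\big)-2\|G\|\|H\|\\
&\geq st-t^2/8>0.
\end{split}
\end{equation}
So the ball of radius $t/2$ about $(R,S)$ misses $E$, and it lies in the
ball of radius $9t/2$ about $(R_0,S_0)$. Take $t=4r/9$ and apply
\eqref{e:homeo}.
\end{proof}

\begin{remark}[open problem]
We have not determined whether the set in Theorem~\ref{t:sub} is porous
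when $\mS$ carries the metric
\begin{equation}
(A_1,A_2)\mapsto\sum_{k\geq1}2^{-k}
\min\Big\{1,\sup_{\|x\|\leq k}\|J_{A_1}x-J_{A_2}x\|\Big\}.
\end{equation}
\end{remark}

\end{document}
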